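# The Limits of Sorting and Insertion in Last-Mile Delivery: Tight Bounds in the Courier's Capacity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scalable planners for last-mile delivery often sort the requests with a spatial index and then build routes from the sorted list. The algorithm ESI of Zeng, Tong and Chen sorts with a tree embedding and routes by insertion. Its analysis states a ratio of $O(\sqrt c\log n)$ for $n$ requests and capacity $c$. We determine how far the sorting step and the insertion step can each be improved, for unit-weight requests.

First, suppose an index orders the origin–destination pairs without seeing which pairs are requested, and a courier only carries requests that lie within $B$ consecutive entries of the sorted list. For one courier in general metrics with $N$ locations, and $c\le B\le N^{1/15}$, the best possible ratio for travel time is $\Theta(\min\{c,\sqrt c\log N\})$. The lower bound allows randomization and unlimited computation. It extends to the makespan and total latency of fleets of up to $N^{1/15}$ couriers.

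Second, we give single-courier instances on a line on which **every** insertion order has ratio at least $c-o(1)$, while some order always achieves $2c+2$. With $n=2c$ requests, every order has ratio $\Omega(n)$. Hence the $\sqrt c$ dependence stated for ESI does not hold, and no other order restores it.

## 1. INTRODUCTION

In last-mile delivery (LMD), couriers of limited capacity carry goods from origins to destinations. A courier of capacity $c$ who carries one request at a time can already come within a factor $O(c)$ of the shortest route. To do better, a planner has to find requests that travel well together.

Zeng, Tong and Chen [15] look for such requests with a spatial index. Their framework for makespan and total latency repeatedly calls a single-courier routine, ESI. This routine *embeds* the locations into a hierarchically separated tree (HST), *sorts* the requests by their tree paths, and *inserts* them into the route in that order. Their analysis assigns a factor $O(\sqrt c)$ to routing on the tree and a factor $O(\log n)$ to the embedding, and then treats $c$ as a constant. This design raises two questions.

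**Question 1.** An HST is only one of many possible indexes. One could design a better one, keep several, or run an exact solver on each window of the sorted list. *Can any of these changes remove the factor $\sqrt c$ or the logarithm, or at least keep them from multiplying?*

**Question 2.** The authors of [15] stress that the order of insertion matters and that earlier insertion-based systems left it unexamined. For the traveling salesman problem (TSP), a suitable order gives ratio 2 [11]. *How good is the best order when requests have pickups and deliveries?*

Our contributions, all for unit-weight requests, are as follows.

- For *Question 1*, we consider any index that outputs $M$ orders without seeing how origins are paired with destinations. We allow any plan in which each load lies in a window of $B$ entries of one of the sorted lists. When $c$, $B$, $M$ and the number of couriers are at most $N^{1/15}$, we prove a lower bound in general metrics of
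$$\Omega\Big(\min\Big\{c,\ \frac{\sqrt c\,\log N}{\log 2M}\Big\}\Big)$$
for both makespan and total latency (Theorem 1). For the travel time of one courier with $B\ge c$ and constant $M$, one HST matches it (Theorem 2).
- For *Question 2*, we show that the worst-case ratio of the best insertion order for one courier lies between $c$ and $2c+2$ (Theorems 3 and 4). The lower bound holds on a line and under every tie-breaking rule.
- We give a four-leaf HST on which ESI has ratio tending to at least $c$ when it measures insertion costs in the tree (Example 2). This refutes Lemma 5 of [15]. It does not contradict an $O(\log n)$ bound for constant $c$.

Sec. 2 sets up the model and Sec. 3 discusses earlier work. Sec. 4 treats sorting, Sec. 5 treats insertion, and Sec. 6 concludes.

## 2. PROBLEM STATEMENT

### 2.1 Preliminaries

Let $(V,\mathsf d)$ be a metric space with $N$ locations. Logarithms have base 2.

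**Definition 1 (Instance and Plan).** *An instance has $n$ unit-weight requests, each with an origin $o_r$ and a destination $d_r$, and $m$ couriers, each with a start $o_w$ and capacity $c$. A route is a sequence of pickup and delivery events in which each of its requests is picked up and later delivered, and at most $c$ requests are on board at once. A plan gives each courier a route so that every request is served exactly once.*

As in [15], a route $S$ begins at the courier's start and need not return there. Its length is $D(S)$, and the time of an event is the distance traveled up to that event. The *makespan* of a plan is its largest route length. Its *total latency* is the sum of the delivery times.

For one courier, $\mathrm{OPT}$ denotes the minimum route length. This is the $k$LMD problem of [15] with $k=n$. We use two standard bounds.

**Lemma 1.** *For one courier, a minimum spanning tree on the start and the origins has length at most $\mathrm{OPT}$, and $\sum_r\mathsf d(o_r,d_r)\le c\cdot\mathrm{OPT}$.*

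*Proof.* An optimal route visits the start and all origins. It carries each request $r$ over a distance of at least $\mathsf d(o_r,d_r)$, and carries at most $c$ requests at a time. □

### 2.2 Two Classes of Planners

**Definition 2 (Index).** *An $M$-order index is a possibly randomized procedure that outputs $M$ total orders on $V\times V$. It sees the metric, the couriers, the multiset of origins and the multiset of destinations. It does not see which origin is paired with which destination.*

Sorting the requests by these orders gives $M$ lists. Requests with identical endpoints may be arranged arbitrarily.

**Definition 3 (Local Plan).** *A plan is $B$-local if, after every event of every route, the requests on board lie within $B$ consecutive entries of at least one list.*

The list and the window may change from event to event. The planner sees the whole instance, has unlimited running time, and need not process any list from front to back.

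**Example 1.** *The embedding and sorting steps of ESI, with $k=n$, form a 1-order index. So does a space-filling curve on origin–destination pairs. Serving a sorted list in batches of $c$ consecutive requests is $c$-local. Hashing the pairs into buckets and serving one bucket at a time is $B$-local if no bucket receives more than $B$ requests, since we can order the pairs by bucket.*

Routes built by insertion need not be local, so we study them separately.

**Definition 4 (Sequential Insertion).** *To insert a request into a route is to add its two events, keeping the old events in their order, so that the new route is feasible and as short as possible. Sequential insertion starts from the empty route and inserts all requests in some order.*

## 3. RELATED WORK

The single-courier problem is the non-preemptive dial-a-ride problem. Three lines of work are relevant.

**(1) Insertion Heuristics.** Insertion is the basic operation of many shared-mobility systems [10, 13, 14, 15]. For TSP, Rosenkrantz *et al.* [11] prove ratio $O(\log n)$ for every order and ratio 2 for the nearest-first order. A bad order can have ratio $\Omega(\log n/\log\log n)$ [1, 2]. Solomon [12] gives linear lower bounds for particular heuristics under time windows. Luo *et al.* [9] remark that the algorithms of [13, 15] can be arbitrarily bad for the total distance of a fleet. These negative results concern particular orders or rules. Theorem 3 covers all orders on one instance, with one courier and no time windows.

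**(2) Approximation and Hardness.** Charikar and Raghavachari [4] achieve $O(\sqrt c)$ on height-balanced trees. With the embedding of [5], this gives $O(\sqrt c\log N)$ in general metrics. Theorem 2 is their guarantee, which we rederive only to verify that a local plan attains it. Later algorithms appear in [8, 9, 16]. Zhao and Xiao [17] obtain ratio $O(N^{1/4}\log^{12}N)$. Under the Exponential Time Hypothesis, they also exclude a polynomial-time ratio of $c^{1/(\log\log c)^a}$ for some constant $a>0$. Their hardness applies to all efficient algorithms. Our bounds apply to the classes in Sec. 2.2, and are unconditional.

**(3) Universal Orders.** The closest technique comes from universal TSP, where clients must be visited in an order fixed in advance. Gorodezky *et al.* [7] and Bhalgat *et al.* [3] prove an $\Omega(\log N)$ lower bound using random walks on expanders, and [3] uses two independent walks and cuts the order into blocks. We borrow these ideas. Their bounds do not carry over directly, because a local plan may visit locations in any order. We also use dense bipartite request sets, whose relevance to dial-a-ride is familiar from the connection with dense subgraphs [8, 17]. To our knowledge, no earlier result shows that $\sqrt c$ and $\log N$ must multiply for every index.

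## 4. LOWER BOUND FOR SORTING

We give the intuition in Sec. 4.1, the construction in Sec. 4.2, its analysis in Sec. 4.3, and the matching upper bound in Sec. 4.4.

### 4.1 Basic Idea

*(1)* Take two random walks in an expander, each with about $\sqrt c$ stops, and request every pair from the first walk to the second. For constant $M$, these roughly $c$ requests fit in one trip of length $O(\sqrt c+\log N)$.

*(2)* Hide this group among many independent ones. Expansion scatters the members of a group across each sorted list.

*(3)* An index can still bring together unrelated requests with nearby origins, or unrelated requests with nearby destinations. We choose the density so that one window rarely does both. A local plan then spends $\Omega(\log N)$ time per request.

### 4.2 Construction Details

Let $z$ be a sufficiently large integer, and let $c,B,M,m\le z$ be positive integers. Table 1 lists the parameters.

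**Table 1: Parameters of the construction.**

| Symbol | Value | Role |
|---|---|---|
| $N$ | $z^{15}$ | number of locations |
| $t$ | $2z^{19}$ | number of groups |
| $q$ | $\lfloor\sqrt c\rfloor$ | stops per walk |
| $h$ | $\lceil\log M\rceil+10$ | steps between stops |
| $g$ | $\lfloor(\log z)/5\rfloor$ | radius of nearness |
| $\Lambda$ | $z^{12}$ | pairs per block |

**Metric.** By Friedman's theorem [6], for every $\varepsilon>0$ and all large $N$ there is a 16-regular multigraph on $N$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{15}+\varepsilon$. Since $2\sqrt{15}<8$, we can fix one whose symmetric random-walk matrix $P$ satisfies
$$\|P^s-J\|_2\le 2^{-s}\qquad(s\ge1),\tag{1}$$
where every entry of $J$ is $1/N$. Let $\mathsf d$ be its shortest-path metric.

By Eq. (1), all entries of $P^s$ are positive once $2^s>N$. Thus the diameter $\Delta$ is at most $\log N+1$. Call two locations *near* if their distance is at most $g$. At most $17^g\le z$ locations are near any given one, and $g=\Theta(\log N)$.

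**Planted Requests.** Generate $t$ independent groups. For each group, draw two independent Markov chains $u_1,\dots,u_q$ and $v_1,\dots,v_q$, each with a uniform start and transition matrix $P^h$. The group consists of the $q^2$ requests $(u_a,v_b)$, regarded as distinct even if their endpoints coincide. There are $n_0=tq^2\le 2z^{20}$ planted requests, each uniformly distributed on $V\times V$.

**Fillers.** We now make the input of the index deterministic. The number of planted origins at a given location, divided by $q^2$, is a sum of $t$ independent $[0,1]$ variables with total mean $2z^4$. By a Chernoff bound, this sum exceeds $2(z^4+z^3)$ with probability at most $e^{-2z^2/3}$. The same holds for destinations.

So with probability $1-o(1)$, no location has more than $K=2(z^4+z^3)q^2$ planted origins or more than $K$ planted destinations. In that case, add arbitrarily paired filler requests until every location is an origin exactly $K$ times and a destination exactly $K$ times. This takes $NK-n_0=n_0/z\le t$ fillers. Otherwise, declare failure and output a fixed instance with the same counts.

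In both cases $n=NK$, so $N\le n\le N^2$. The index always receives the same input, and its orders are therefore independent of the planted requests.

### 4.3 Lower Bound Analysis

**Theorem 1.** *There is an absolute constant $\kappa>0$ such that, for every sufficiently large $z$, the above metric on $N=z^{15}$ locations has the following property. Fix positive integers $c,B,M,m\le z$, any starts for the $m$ couriers, and any $M$-order index. Then there is an instance with $N\le n\le N^2$ requests on which, with probability at least $1/2$ over the index, every $B$-local plan has both makespan and total latency at least*
$$\kappa\cdot\min\Big\{c,\ \frac{\sqrt c\,\log N}{\log 2M}\Big\}$$
*times their respective optima.*

The proof has three steps:

*(1)* Lemma 2 confines each window to a set of pairs that is fixed in advance.

*(2)* Lemma 3 shows that most planted requests have no useful company in these sets.

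*(3)* Lemma 4 shows that a local plan serves such requests slowly.

Fix the $M$ orders. Cut each into $N^2/\Lambda$ *blocks* of $\Lambda$ consecutive pairs. For a block $A$, let $A^+$ be its union with the adjacent blocks, so that $|A^+|\le3\Lambda$. For a request $r$, let $A_j^+(r)$ be this set for the block of order $j$ that contains $(o_r,d_r)$.

**Lemma 2.** *With probability $1-o(1)$, the construction does not fail and the following holds for every list $j$ and request $r$. Any set of at most $B$ consecutive entries of list $j$ that includes $r$ lies in $A_j^+(r)$.*

*Proof.* The requests $(u_1,v_1)$ of the $t$ groups are independent and uniform. The number of them in a given block is binomial with mean $t\Lambda/N^2=2z$, so it is below $z$ with probability at most $e^{-z/4}$. There are at most $z^{19}$ blocks in all. Hence, with probability $1-o(1)$, every block contains at least $z$ requests.

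A window that includes $r$ and leaves $A_j^+(r)$ must include all requests of an intervening block. It then has more than $z\ge B$ entries. □

**Definition 5 (Isolated Request).** *A planted request $r$ is isolated if $\mathsf d(o_r,d_r)>g$ and, for each order $j$, at least one of the following holds:*

- *no other planted request in $A_j^+(r)$ has its origin near $o_r$;*
- *no other planted request in $A_j^+(r)$ has its destination near $d_r$.*

**Lemma 3.** *Each planted request is isolated with probability at least $15/16$.*

*Proof.* Fix $r=(u_a,v_b)$. Its two endpoints are near each other with probability at most $z/N$. We treat the other planted requests in two parts.

**The same group.** Fix an order $j$ and another request $r'=(u_{a'},v_{b'})$ of the group. Let $s=\max\{|a-a'|,|b-b'|\}\ge1$. The chains are independent, stationary and reversible. So $r$ is uniform, and the law of $r'$ given $r$ is described by the matrix
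$$Q=P^{h|a-a'|}\otimes P^{h|b-b'|}.$$

Write a factor with exponent $hs$ as $J+(P^{hs}-J)$. This splits $Q$ into a matrix whose entries are at most $1/N$ and a matrix of norm at most $2^{-hs}$. Summing over the blocks of order $j$,
$$\Pr[r'\in A_j^+(r)]=\frac1{N^2}\sum_A\mathbf 1_A^{\top}Q\,\mathbf 1_{A^+}\le\frac1\Lambda\Big(\frac{3\Lambda^2}{N}+\sqrt3\,\Lambda\,2^{-hs}\Big)=\frac3{z^3}+\sqrt3\cdot2^{-hs}.$$

There are at most $z$ choices of $r'$, and at most $8s$ of them have a given value of $s$. Hence the probability that some other member of the group lies in some $A_j^+(r)$ is at most
$$M\Big(\frac3{z^2}+8\sqrt3\sum_{s\ge1}s\,2^{-hs}\Big)\le\frac3z+16M2^{-h}\le\frac3z+\frac1{64}.\tag{2}$$

**Other groups.** For a block $A$, call a location $x$ *origin-heavy* if more than $z^8$ pairs of $A^+$ have their first coordinate near $x$. Define *destination-heavy* in the same way using the second coordinate.

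Each pair is counted for at most $z$ locations. So at most $3\Lambda z/z^8=3z^5$ locations are heavy of each kind. Consequently, at most $9z^{10}$ of the $z^{12}$ pairs in $A$ have both an origin-heavy first coordinate and a destination-heavy second coordinate. Since $r$ is uniform, it is such a pair in some order with probability at most $9M/z^2\le9/z$.

Now condition on a value of $r$ that is not such a pair in any order. For each $j$, choose a side, origin or destination, on which $r$ is not heavy. At most $z^8$ pairs of $A_j^+(r)$ are near $r$ on that side. Each request of another group is uniform and independent of $r$. The probability that any of them equals one of these pairs, for any $j$, is at most
$$M\cdot n_0\cdot z^8/N^2\le 2/z.\tag{3}$$

If none of the events above occurs, then $r$ is isolated. Their total probability is at most $1/64+14/z+z/N$, which is below $1/16$ for large $z$. □

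**Lemma 4.** *Suppose the conclusion of Lemma 2 holds. In every $B$-local plan and for every $x\ge0$, each courier delivers at most $4x/g$ isolated requests by time $x$.*

*Proof.* Fix a courier and consider only the isolated requests that it serves. Divide time into slots $[ig,(i+1)g)$ for $i\ge0$. Events in the same slot occur at near locations. In particular, each isolated request is picked up and delivered in different slots.

We claim that each isolated request $r$ satisfies at least one of the following:

(a) among the isolated requests picked up in its pickup slot, it is delivered last;

(b) it is the only isolated request delivered in its delivery slot.

Suppose both fail. Then some isolated $r'\ne r$ shares the pickup slot of $r$ and is delivered after $r$. Also, some isolated $r''\ne r$ shares the delivery slot of $r$. Possibly $r'=r''$.

Just before the first event of that delivery slot, $r$, $r'$ and $r''$ are all on board. By locality and Lemma 2, there is a single order $j$ with $r',r''\in A_j^+(r)$. But $o_{r'}$ is near $o_r$, and $d_{r''}$ is near $d_r$. This contradicts Definition 5 and proves the claim.

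Charge $r$ to its pickup slot in case (a), and to its delivery slot otherwise. Each slot is charged at most twice. So at most $2(\lfloor x/g\rfloor+1)$ isolated requests are delivered by time $x$, which is at most $4x/g$ when $x\ge g$. When $x<g$, none is delivered. □

*Proof of Theorem 1.* By Lemma 3 and Markov's inequality, at least $n_0/2$ requests are isolated with probability at least $7/8$. For large $z$, this event and that of Lemma 2 hold together with probability at least $1/2$. Assume that they do.

By Lemma 4, in any $B$-local plan the $i$-th delivery of an isolated request occurs no earlier than time $ig/(4m)$. Therefore
$$\text{makespan}\ge\frac{n_0g}{8m},\qquad\text{total latency}\ge\frac{n_0^2g}{32m}.\tag{4}$$

For comparison, treat each group and each filler as one job. A courier serves a group by collecting at $u_1,\dots,u_q$ and then delivering at $v_1,\dots,v_q$. This is feasible because $q^2\le c$. From any location, a job takes time at most $\ell=2\Delta+2qh$.

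There are at most $2t$ jobs, so we can give each courier at most $3t/m$ of them. This plan has makespan at most $3t\ell/m$. Since $n\le2n_0$, its total latency is at most $6n_0t\ell/m$. By Eq. (4), both ratios are at least
$$\frac{n_0g}{192\,t\ell}=\frac{q^2g}{384(\Delta+qh)}=\Omega\Big(\min\Big\{c,\frac{\sqrt c\log N}{\log2M}\Big\}\Big).$$
Here we used $q\ge\sqrt c/2$, $g=\Theta(\log N)$, $\Delta=O(\log N)$ and $h=O(\log 2M)$.

We have shown that, for every fixed choice of orders, the random instance satisfies the bound with probability at least $1/2$. The orders are independent of the instance. By averaging, some fixed instance satisfies the bound with probability at least $1/2$ over the orders. □

### 4.4 Tightness

**Theorem 2** (the guarantee of [4, 5], attained locally). *For one courier, there is a 1-order index from whose list a $c$-local route of expected length $O(\min\{c,\sqrt c\log N\})\cdot\mathrm{OPT}$ can be computed in polynomial time.*

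*Proof.* We build two routes and take the shorter.

The first visits the origins in a preorder of the spanning tree of Lemma 1, rooted at the start, and serves each request alone. It is 1-local. By Lemma 1 and the triangle inequality, its length is at most $(2c+2)\mathrm{OPT}$.

The second uses the embedding of [5]. In polynomial time, this samples successively finer partitions $\Pi_1,\dots,\Pi_H$ of $V$, ending in singletons, together with lengths $\lambda_i>0$. The metric
$$\mathsf d_T(u,v)=\sum_i\lambda_i\,\mathbf 1[\Pi_i\text{ separates }u,v]$$
satisfies $\mathsf d\le\mathsf d_T$ and $\mathbb E[\mathsf d_T(u,v)]=O(\log N)\,\mathsf d(u,v)$.

The *level-$i$ type* of a pair is the ordered pair of parts of $\Pi_i$ containing its endpoints. Sort the pairs lexicographically by their types at levels $1,\dots,H$, so that every type is contiguous. Let $(o_1,d_1),\dots,(o_n,d_n)$ be the sorted requests, and put
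$$\Gamma=\sum_{j<n}\big(\mathsf d(o_j,o_{j+1})+\mathsf d(d_j,d_{j+1})\big).$$
If $K_i$ types occur among the requests at level $i$, then $\Gamma\le2\sum_i\lambda_i(K_i-1)$.

Fix an optimal route, and let $X_i$ of its legs cross between parts of $\Pi_i$. These legs cut the route into $X_i+1$ runs. The type of a request is determined by its pickup run and the number $s$ of crossing legs on which it rides.

- Requests with $s=0$ have at most $X_i+1$ types.
- Requests with $1\le s\le\sqrt c$ have at most $\sqrt cX_i$ types.
- By the capacity constraint, at most $\sqrt cX_i$ requests have $s>\sqrt c$.

Hence $K_i-1\le3\sqrt cX_i$. Since $\sum_i\lambda_iX_i$ is the $\mathsf d_T$-length of the optimal route, $\mathbb E[\Gamma]=O(\sqrt c\log N)\,\mathrm{OPT}$.

Cut the list into batches of $c$ requests, the last possibly smaller. Serve the batches in turn, collecting and then delivering each in list order. For one batch, let $\gamma$ be the part of $\Gamma$ internal to it and let $\mu$ be its smallest request length. Any origin and any destination of the batch are at distance at most $\gamma+\mu$. Apply this to the move from the last origin to the first destination, and to the move from the last destination back to the last origin. The route then has length at most
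$$\mathsf d(o_w,o_1)+3\Gamma+2\sum\mu .$$

By Lemma 1, the values $\mu$ of the full batches sum to at most $\mathrm{OPT}$. The remaining value of $\mu$ and $\mathsf d(o_w,o_1)$ are each at most $\mathrm{OPT}$. So the length is at most $3\Gamma+5\,\mathrm{OPT}$. □

Taking $z=\lfloor N^{1/15}\rfloor$ in Theorem 1 gives the exact order of growth.

**Corollary 1.** *Let $M$ be constant and $c\le B\le N^{1/15}$. For one courier in metrics with at most $N$ locations, the best worst-case expected ratio attainable by an $M$-order index with $B$-local routes is $\Theta(\min\{c,\sqrt c\log N\})$.*

In this range, if $c\le\log^2N$, no index improves on serving the requests singly by more than a constant factor in the worst case. If $c\ge\log^2N$, Theorem 1 shows that ratio $O(\sqrt c)$ requires $N^{\Omega(1)}$ orders.

## 5. LOWER BOUND FOR INSERTION

Insertion can combine requests that are far apart in the list, so it might escape Theorem 1. We show that its worst-case ratio is linear in $c$, even when the order is chosen with full knowledge of the instance.

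### 5.1 Basic Idea

Put all origins at one end of a long road and all destinations at the other. The first $c$ requests share one crossing, and the next request forces an extra round trip.

The cheapest place for that trip is just before the last pickup or just after the first delivery, because these stops are closest to the opposite end. At both places, $c-1$ requests are already on board. The new trip therefore has room for only one request, and the same situation recurs at the next insertion.

### 5.2 Construction Details

Fix $n\ge c\ge2$ and a large $L>0$. One courier starts at $0$ on the real line. For $i=1,\dots,n$, request $i$ has
$$o_i=i,\qquad d_i=L+2ni.$$
Every destination lies more than $L$ to the right of every origin. As $L$ grows, the ratio of the longest request to the shortest tends to 1. So the assumption in [15] that this ratio is bounded is satisfied.

### 5.3 Approximation Analysis

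**Theorem 3.** *On this instance, for every insertion order and every way of breaking ties, sequential insertion returns a route $S$ with*
$$\frac{D(S)}{\mathrm{OPT}}\ge\frac{2(n-c)+1}{2\lceil n/c\rceil-1}\cdot\frac{L}{L+2n^2}.$$
*With $L=n^3$, this bound tends to $c$ as $n\to\infty$ for fixed $c$, and it equals $(1-o(1))\,n/3$ for $n=2c$.*

The proof rests on an invariant for the shape of the route. Write $+$ for a pickup and $-$ for a delivery.

**Lemma 5.** *After $k\ge c$ insertions, the events form the word*
$$+^c\,(-+)^{k-c}\,-^c .$$
*The first $c$ pickups occur from left to right, and so do the last $c$ deliveries.*

*Proof.* A route's length is at least the coordinate of its rightmost destination, with equality exactly when it visits all its stops from left to right. During the first $c$ insertions, this sorted route is feasible and can be obtained from the previous sorted route. It is therefore the unique choice. This proves the case $k=c$.

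Assume the statement for $k$, and insert a request $(o,d)$. Let $a_1<\dots<a_c$ be the first $c$ pickups and $b_1<\dots<b_c$ the last $c$ deliveries. The courier is full between any $+$ and an immediately following $-$, so the new request cannot be on board anywhere in such a gap. This leaves three cases.

**Case 1: both new events precede $a_c$.** Let $a_j$ be the first old event after the new delivery. The route up to $a_j$ used to have length $a_j$, and now has length at least $d+(d-a_j)$. The increase is therefore at least
$$2(d-a_j).\tag{5}$$
Equality holds exactly when $o$ takes its sorted place among $a_1,\dots,a_{j-1}$, and this placement is feasible.

Thus the unique cheapest option in this case has $j=c$. The new route begins with $c$ sorted pickups, then the new delivery, then the pickup at $a_c$. The invariant is preserved.

**Case 2: both new events lie between a $-$ and an immediately following $+$.** The subword $-+$ becomes $-+-+$, and the invariant is preserved.

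**Case 3: both new events follow $b_1$.** Let $b_j$ be the last old event before the new pickup.

Suppose first that $j=c$ and $d<b_c$. Then $b_c\ge d+2n$, and the increase is
$$b_c+d-2o\ge2d>2(d-a_c).$$
Case 1 offers a strictly cheaper option, so this one is never chosen.

In all other situations, the route from $b_j$ onward has length at least $(b_j-o)+(\max\{d,b_c\}-o)$. It used to have length $b_c-b_j$. The increase is therefore at least
$$2(b_j-o)+\max\{d-b_c,0\}.\tag{6}$$
Equality holds exactly when $d$ takes its sorted place among $b_{j+1},\dots,b_c$, and this placement is feasible.

So an option from this case can be chosen only with $j=1$ and the sorted placement. The new route ends with the delivery at $b_1$, the new pickup, and $c$ sorted deliveries. The invariant is preserved. □

*Proof of Theorem 3.* By Lemma 5, the final word changes sign $2(n-c)+1$ times, and each change costs more than $L$. On the other hand, $\lceil n/c\rceil$ left-to-right sweeps of $[0,L+2n^2]$ serve all requests. Hence $\mathrm{OPT}\le(2\lceil n/c\rceil-1)(L+2n^2)$. □

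The spanning-tree argument for TSP [11] adapts to give an upper bound of the same order.

**Theorem 4.** *For one courier in any metric, there is an order, computable in polynomial time, for which sequential insertion returns a route of length at most $(2c+2)\mathrm{OPT}$.*

*Proof.* Take the spanning tree of Lemma 1, with one node per request, and root it at the start. Insert parents before children. Let $p$ be the location of the parent of request $r$.

If the parent is the root, both events of $r$ can be placed at the beginning of the route. Otherwise, they can be placed immediately before the parent's pickup, where the load is at most $c-1$. Either placement adds at most $2\mathsf d(p,o_r)+2\mathsf d(o_r,d_r)$, and the cheapest placement adds no more. Summing over $r$ and applying Lemma 1 completes the proof. □

### 5.4 Discussions

**(1) Insertion on the tree.** Theorem 3 applies to ESI when insertion costs are measured in the original metric. The analysis in [15] works on the HST instead. The next example shows that the loss also occurs there.

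**Example 2.** *Take an HST whose root has three children, with leaf sets $\{X\}$, $\{Y\}$ and $\{U_1,U_2\}$. Upper edges have length $1$ and lower edges have length $1/2$. Thus $U_1$ and $U_2$ are at distance 1, and all other pairs of leaves are at distance 3. The courier starts at $X$ and has capacity $c\ge2$. There are $c-1$ requests $X\to Y$, one request $U_1\to Y$, and $k$ requests $U_1\to U_2$.*

*ESI labels the edges by a depth-first search from $X$, and compares requests first by the topmost edge on the origin's side. It therefore inserts the requests in the order just listed. The first $c-1$ share one crossing. For the next, the only route of length 6 visits $X,U_1,Y$ in that order.*

*Each remaining request can be added at cost at most 2, just before the pickup of $U_1\to Y$. Creating a second visit to the subtree $\{U_1,U_2\}$ costs at least 3. Hence all $k$ requests are served while the $c-1$ requests from $X$ are on board. They travel one at a time, so the route has length at least $2k-1$.*

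*In contrast, $\mathrm{OPT}\le2\lceil k/c\rceil+9$. The resulting lower bound on the ratio tends to $c$ as $k\to\infty$.*

Lemma 5 of [15] would bound the length of this route by $O(k/c+1)$, so that lemma fails for large $c$. Its proof compares insertion with a batched route. However, an insertion that is cheapest now can use up the capacity that later requests of the batch would need. For $k$LMD with all requests served and unit weights, explicit batching as in Theorem 2 recovers the intended guarantee.

**(2) Total latency.** The routes of Theorem 3 are equally poor for the requesters. By Lemma 5, the $i$-th delivery occurs after time $(2i-1)L$ for $i\le n-c+1$. The total latency is thus at least $(n-c+1)^2L$. When $c$ divides $n$, the sweeps have total latency at most $(n^2/c)(L+2n^2)$. With $L=n^3$, the resulting lower bound on the ratio again tends to $c$.

## 6. CONCLUSION

We have determined the worst-case power of two common steps in route planning, for one courier and unit-weight requests. Planning within windows of an index that does not see the pairing has optimal ratio $\Theta(\min\{c,\sqrt c\log N\})$ when $c\le B\le N^{1/15}$, so an HST is already the best such index up to a constant factor. Sequential insertion has ratio $\Theta(c)$ even under the best order, and even on a line.

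These bounds do not cover planners that group requests after examining the pairing, or that remove and reinsert requests. Theorem 1 also relies on an expander, and we leave open the best ratio of an index on Euclidean or planar metrics.
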